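# THE NUMBER OF PLUG-IN STAGES NEEDED TO ESTIMATE THE DISTRIBUTION FUNCTION OF A NONSTANDARD MIXTURE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The distribution function of a nonstandard mixture can be estimated by leaving a declared set of mass points unsmoothed and smoothing the other observations with a $b$-stage plug-in bandwidth. The convention is $b=2$. We ask how many stages are needed when the smoothed component is itself irregular. We use normal kernels and mean integrated square error, fix a distribution with all moments finite, and let $\log b=o\{(\log n)^{1/2}\}$. If a nondegenerate smoothed component contains an undeclared mass point, the estimator is asymptotically as efficient as the empirical distribution function if and only if at least six stages are used. If that component has a density of bounded variation with a jump, every fixed number of stages is eventually worse than no smoothing. The full gain of the best nonrandom bandwidth is then attained if and only if $b/\log n$ tends to a constant, about 1.675, that does not depend on the distribution. The same choice remains optimal for densities with a square integrable second derivative. Thresholds are also found for gamma-type poles and for a boundary correction.

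*Keywords:* Boundary correction; Deficiency; Exposure data; Kernel; Mass point; Plug-in bandwidth

## 1. INTRODUCTION

Measurements of exposure and errors found in audits are typically zero with positive probability, and are otherwise spread over a continuum. Polansky (2005) estimates the distribution function of such a nonstandard mixture by smoothing only the observations outside a known set of mass points. When the remaining component is smooth, a suitable nonrandom bandwidth improves on the empirical distribution function by a term of order $n^{-4/3}$ in mean integrated square error. For practical use he selects the bandwidth by the multistage rule of Polansky and Baker (2000), with two stages.

In these applications the remaining component often is not smooth. An exposure density may start at a positive value, or have a pole, at the very point that carries the mass. An analyst may declare one mass point and overlook another. The functional estimated by the plug-in rule is then infinite, and the usual argument for two stages does not apply.

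Multistage rules come from density estimation; see Sheather and Jones (1991) and Wand and Jones (1995). The number of stages is discussed there by Park and Marron (1992) and Chacón and Tenreiro (2013), and Botev, Grotowski and Kroese (2010) treat the stages as a composition of maps. Tenreiro (2006) gives asymptotic theory for distribution functions under smoothness conditions. Closest to our question is van Es and Hoogstrate (1997), who find that standard plug-in bandwidths for densities adapt only partly to jumps and kinks. Our bandwidth exponents for fixed $b$ describe a phenomenon of the same kind. Related oversmoothing is documented by Loader (1999). Other approaches change the estimator: Tenreiro (2013) uses boundary kernels, and Saha and Ramdas (2025) remove tied values before estimating a density.

In this paper we leave the estimator unchanged and determine how its error depends on $b$, with the randomness of the bandwidth included in the error. The main finding is that the failure to adapt disappears when $b$ grows at the right rate. For jumps and power-law poles, the rule then finds the optimal bandwidth exactly, without being told the size of the singularity. We know of no earlier result of this type. Section 2 describes the estimator and states the results. Section 3 applies them to exposure and audit models, and Section 4 discusses their limits. The proofs are in the Appendix.

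## 2. ESTIMATORS

Let $X_1,\dots,X_n$ be a random sample from a fixed distribution $F$ with all moments finite, and let $F_n$ be the empirical distribution function. Let $A$ be a countable set of declared mass points, with $\alpha=P(X_1\in A)<1$. Write $G$ for the distribution of $X_1$ given $X_1\notin A$. We assume that $G$ has standard deviation $\sigma>0$, and denote its characteristic function by $\phi$. We do not assume that $G$ is continuous. The observations outside $A$ are $Y_1,\dots,Y_m$, and $N=n(1-\alpha)$.

With $k$ and $K$ the standard normal density and distribution function, the estimator of Polansky (2005) is

$$\hat F(x;h)=n^{-1}\sum_{i:X_i\in A}1(X_i\le x)+n^{-1}\sum_{l=1}^mK\{(x-Y_l)/h\},$$

and $\hat F(\cdot;0)=F_n$. Put $C_1=\int K(1-K)=\pi^{-1/2}$ and

$$\hat\psi_{2j}(g)=m^{-2}g^{-2j-1}\sum_{i,l=1}^mk^{(2j)}\{(Y_i-Y_l)/g\}.$$

If $S$ is the sample standard deviation of $Y_1,\dots,Y_m$, the $b$-stage bandwidth is computed as follows.

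Step 1. Take the normal reference value $\tilde\psi_{2b+2}=k^{(2b+2)}(0)/(\sqrt2S)^{2b+3}$.

Step 2. For $j=b,\dots,1$, set $g_j=\{-2k^{(2j)}(0)/(m\tilde\psi_{2j+2})\}^{1/(2j+3)}$ and $\tilde\psi_{2j}=\hat\psi_{2j}(g_j)$.

Step 3. Set $\hat h=\{-C_1/(m\tilde\psi_2)\}^{1/3}$.

We take $\hat h=0$ if $m<3$ or $S=0$. The number of stages $b\ge1$ may depend on $n$. Throughout the paper logarithms are natural and

$$\log b=o\{(\log n)^{1/2}\}. \tag{1}$$

Let $\|\cdot\|$ be the $L^2(dx)$ norm. Performance is measured by

$$\Delta_n=E\|\hat F(\cdot;\hat h)-F\|^2-E\|F_n-F\|^2 .$$

Let $\Delta_n(h)$ be the same difference for a nonrandom bandwidth $h$, and let $\Delta_n^*=\inf_{h\ge0}\Delta_n(h)$. Since $E\|F_n-F\|^2=n^{-1}\int F(1-F)$, we call the estimator *efficient* if $n\Delta_n\to0$.

The algorithm has a convenient form in the frequency domain. Put $\kappa=(\sqrt2-1)/\sqrt\pi=2k(0)-C_1$, and define probability densities on $(0,\infty)$ by

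$$w_0(u)=\frac{(1-e^{-u^2/2})^2}{\pi\kappa u^2},\qquad w_j(u)=\frac{(2/\pi)^{1/2}u^{2j}e^{-u^2/2}}{(2j-1)!!}\quad(j\ge1).$$

With $\hat\phi$ the empirical characteristic function of $Y_1,\dots,Y_m$, let

$$R_j(g)=m\int_0^\infty|\hat\phi(u/g)|^2w_j(u)\,du,\qquad 0\le j\le b.$$

Fourier inversion gives $\hat\psi_{2j}(g)=k^{(2j)}(0)R_j(g)/(mg^{2j+1})$ for $j\ge1$. Steps 1–3 therefore read

$$g_{j-1}=g_j\{c_jR_j(g_j)\}^{-1/(2j+1)},\qquad j=b+1,\dots,1, \tag{2}$$

where $g_{b+1}=\sqrt2S$, $R_{b+1}\equiv m$, $g_0=\hat h$, $c_1=2^{-1/2}$, and $c_j=j-1/2$ for $j\ge2$. An irregularity of $G$ makes $R_j$ large, but stage $j$ responds only through the power $1/(2j+1)$.

We describe irregularity by an exponent $D\in[0,2]$.

*Condition $W_D$.* For some $a>0$, uniformly in $T\ge0$,

$$\ell^{-1}\int_T^{T+\ell}t^D|\phi(t)|^2dt\to a\qquad(\ell\to\infty).$$

If $D=2$, we also require $G$ to have a bounded density.

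There are three main examples.

- Every $G$ with a mass point satisfies $W_0$, with $a$ the sum of its squared masses. This is Wiener's theorem. Uniformity follows from $|\ell^{-1}\int_T^{T+\ell}e^{itz}dt|\le\min\{1,2/(\ell|z|)\}$.
- If $G$ has a density $f$ of bounded variation on $\mathbb R$ with at least one jump, the same argument applied to $df$ gives $W_2$, with $a$ the sum of the squared jumps.
- A gamma distribution with shape $\nu\le1$ satisfies $W_{2\nu}$.

Put $\mu_j=\int u^{-D}w_j(u)\,du$, $\delta_j=D/(2j+1)$ and $\Pi_j=\prod_{i=1}^j(1-\delta_i)$, with $\Pi_0=1$. We first consider a fixed number of stages.

*Theorem 1.* Assume $W_D$ and let $b$ be fixed. Define

$$\gamma_b=\frac13+\frac15+\dots+\frac1{2b+3}\quad(D=0),\qquad \gamma_b=\frac{1-\Pi_{b+1}}D\quad(D>0).$$

There is a constant $\theta>0$ such that $n^{\gamma_b}\hat h\to\theta$ in probability and

$$\Delta_n\sim(1-\alpha)^2\kappa\mu_0a\,(\theta n^{-\gamma_b})^{1+D}.$$

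If instead $D=0$ and $b\to\infty$, then $\Delta_n=O(n^{-M})$ for every $M$.

Under $W_D$, then, no fixed $b$ improves on $F_n$ in large samples. Yet improvement is possible when $D>0$. Writing

$$H(x)=x^{1/D}(\kappa\mu_0x-C_1),\qquad \bar x=\frac{C_1}{\kappa\mu_0},\qquad x^*=\frac{\bar x}{1+D},$$

we show in the Appendix that

$$\Delta_n^*\sim(1-\alpha)n^{-1}(Na)^{-1/D}H(x^*)<0. \tag{3}$$

The function $H$ has its unique minimum at $x^*$ and changes sign at $\bar x$.

To describe growing $b$, we run a deterministic version of Equation (2) backwards. For $D>0$ and $x_0>0$, define $x_1,x_2,\dots$ and $\Lambda$ by

$$x_{j-1}=x_j\{c_j(1+\mu_jx_j)\}^{-\delta_j},\qquad \Lambda(x_0)=\lim_{j\to\infty}\Pi_j\log x_j. \tag{4}$$

Lemma 5 shows that $\Lambda$ is an increasing homeomorphism of $(0,\infty)$. It depends only on $D$.

*Theorem 2.* Assume $W_D$ with $0<D\le2$, and put $\lambda_n=\Pi_{b+1}\log n$, which is of order $b^{-D/2}\log n$.

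(i) If $\lambda_n\to\infty$, then $\Delta_n$ is eventually positive and of exact order $(e^{\lambda_n}/n)^{1+1/D}$.

(ii) If $\lambda_n\to\lambda\in(0,\infty)$ and $x=\Lambda^{-1}(\lambda)$, then $Na\hat h^D\to x$ in probability and

$$\Delta_n=(1-\alpha)n^{-1}(Na)^{-1/D}\{H(x)+o(1)\}.$$

(iii) If $\lambda_n\to0$, then

$$\Delta_n=-n^{-1-1/D}\exp\big[-\{D^{-2}+o(1)\}\log^2\lambda_n\big].$$

The additional stages cost nothing, to second order, when $G$ is sufficiently smooth.

*Theorem 3.* Suppose that $G$ has a density $f$ with a square integrable second derivative on $\mathbb R$. Put $C_2=\int(f')^2$ and $h_0=\{C_1/(NC_2)\}^{1/3}$. For every sequence $b$ satisfying (1), $\hat h/h_0\to1$ in probability and

$$\Delta_n\sim\Delta_n^*\sim-\tfrac34(1-\alpha)C_1h_0/n.$$

This is the gain that Polansky (2005) obtains with the unknown optimal bandwidth. The number of stages required in the irregular cases now follows.

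*Corollary 1.* (a) If $G$ has a mass point, the estimator is efficient if and only if $b\ge6$ for all large $n$. Any such $b$ gives efficiency under $W_D$ for every $D\in[0,2]$.

(b) Under $W_D$ with $D>0$, $\Delta_n\sim\Delta_n^*$ if and only if $\lambda_n\to\Lambda(x^*)$. The estimator eventually beats $F_n$ if $\limsup\lambda_n<\Lambda(\bar x)$, and eventually loses to it if $\liminf\lambda_n>\Lambda(\bar x)$.

(c) If $\log b/\log\log n\to\infty$, then $\Delta_n=n^{-o(1)}\Delta_n^*$ under $W_D$ for every $D\in(0,2]$.

## 3. EXAMPLES

### 3.1 Exposure Data with a Boundary

Suppose that $A=\{0\}$, and that $G$ is concentrated on $(0,\infty)$ with a density $f$ of bounded variation and $f(0+)>0$. Then $D=2$ and $\lambda_n=\log n/(2b+3)$. The best bandwidth gains order $n^{-3/2}$ over $F_n$, whereas the two-stage rule loses order $n^{-9/7}$.

Here $\mu_j=1/(2j-1)$ for $j\ge1$, $x^*=1/(2-\sqrt2)$ and $\bar x=3x^*$. Equation (4) becomes

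$$x_0^3=\frac{2x_1^3}{(1+x_1)^2},\qquad x_{j-1}=x_j\Big(\frac{2j-1+x_j}2\Big)^{-2/(2j+1)}\quad(j\ge2),$$

and telescoping gives

$$\Lambda(x_0)=\frac13\log\frac{x_1}2+\sum_{j\ge2}\frac2{4j^2-1}\log\Big(1+\frac{2j-1}{x_j}\Big).$$

Starting from $x^*$, the next six terms are approximately $3.92$, $7.65$, $14.7$, $27.7$, $51.6$ and $95.0$. Numerical summation gives $\Lambda(x^*)\approx0.2984$, and similarly $\Lambda(\bar x)\approx1.1815$. Thus smoothing begins to pay at about $0.423\log n$ stages, and is optimal precisely when

$$b/\log n\to1/\{2\Lambda(x^*)\}\approx1.675.$$

These constants are the same for every density of bounded variation with a jump, whatever the number, sizes and locations of the jumps. By Theorem 3 and Corollary 1(a), this one choice of $b$ is also optimal for smooth densities and efficient when a mass point is overlooked.

To remove the mass that the kernel spills below zero, Polansky (2005) proposes a rescaled estimate. With $q=m^{-1}\sum_lK(-Y_l/\hat h)$, it can be written as $\hat F_B(x)=0$ for $x<0$ and

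$$1-\hat F_B(x)=\{1-\hat F(x;\hat h)\}/(1-q),\qquad x\ge0.$$

We take $\hat F_B=F_n$ when $\hat h=0$. The rescaling spreads a local error over the whole half line.

*Theorem 4.* Under the assumptions of this subsection,

$$E\|\hat F_B-F\|^2\sim n^{-1}\int F(1-F)+\frac{f(0+)^2}{2\pi}E(\hat h^2)\int_0^\infty(1-F)^2.$$

For fixed $b$ this is of exact order $n^{-(2b+2)/(2b+3)}$. The estimator $\hat F_B$ is efficient if and only if $b/\log n\to\infty$.

A pole at the boundary can destroy efficiency even without rescaling. By Theorem 1, two stages are efficient exactly when $(1+D)(3-D)(5-D)(7-D)<105$. This fails for gamma exposures with shape below about $0.37$.

### 3.2 An Overlooked Mass Point in an Audit

Suppose that errors are recorded as fractions of book value. The mass at zero is declared, but a second mass at one, arising from wholly fictitious entries, is not. Provided that $G$ is nondegenerate, Theorem 1 applies whatever the rest of $G$ may be. The excess error has order $n^{-\gamma_b}$, with the following exponents.

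| $b$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\gamma_b$ | 0.533 | 0.676 | 0.787 | 0.878 | 0.955 | 1.022 |

With two stages the mean integrated square error is of order $n^{-71/105}$, far above the $n^{-1}$ of the empirical distribution function. The sixth stage is the first to restore efficiency, and it does so without any search for ties.

## 4. DISCUSSION

For the irregular mixtures considered here, the number of stages determines whether smoothing helps at all. Six stages secure first-order efficiency under $W_D$. For $D>0$, a second-order gain needs at least order $(\log n)^{2/D}$ stages. No single sequence $b$ is exactly optimal for two different values of $D$, but Corollary 1(c) gives sequences that attain the optimal exponent for all $D\in(0,2]$ at once.

The results are asymptotic for a fixed $F$, and we claim no uniformity over distributions. They do not cover densities between the classes of Theorems 2 and 3, such as those with a kink. Since the thresholds are logarithmic, their accuracy at moderate sample sizes deserves a simulation study, which we have not carried out.

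## APPENDIX

Positive constants $c,C$ depend only on $F$ and $A$, and $M$ is arbitrarily large. The *smooth case* is that of Theorem 3, in which $\int t^4|\phi|^2<\infty$. Define

$$r_j(g)=\int_0^\infty|\phi(u/g)|^2w_j(u)\,du,\qquad Q(s)=\sup_x\int k\{(x-y)/s\}\,dG(y).$$

We use $w_j\le1$ for all $j$, $w_j(u)\le u^2$ for $j\ge1$, and $w_j(u)\le u^4$ for $j\ge2$. For $j\ge1$, $w_j$ is the chi density with $2j+1$ degrees of freedom, so Jensen's inequality gives $1/(2j+1)\le\mu_j\le1$.

*Lemma 1.* Let $m\ge3$, $S>0$ and $\bar g=S(4b+2)^{1/2}$. Then $g_{j-1}\le\bar g(c_jm/2)^{-1/(2j+1)}\le\bar g$ for $1\le j\le b+1$.

*Proof.* The case $j=b+1$ is immediate. For $j\le b$, the inequality $|\hat\phi(t)|^2\ge1-S^2t^2$ gives $R_j(\bar g)\ge m\{1-(2j+1)S^2/\bar g^2\}\ge m/2$. The right side of (2) increases with $g_j$, because $g^{-2j-1}R_j(g)$ decreases with $g$. Downward induction completes the proof. ∎

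*Lemma 2.* Under $W_D$, for all $j\ge0$ and $0<g\le2\sigma$,

$$cg^D/(j+1)\le r_j(g)\le Cg^D.$$

For fixed $j$, $r_j(g)\sim a\mu_jg^D$ as $g\to0$. Moreover $Q(s)\le Cs^{D/2}$ and $|\phi(t)|\le C|t|^{-D/3}$. The last two bounds hold with $D=2$ in the smooth case.

*Proof.* With $\rho(t)=t^D|\phi(t)|^2$ and $\omega_j(u)=u^{-D}w_j(u)$,

$$r_j(g)=g^D\int_0^\infty\omega_j(u)\rho(u/g)\,du.$$

By $W_D$ there is an $\ell$ such that, for $g\le2\sigma$, the integral of $\rho(u/g)$ over any interval of length $\ell$ in $(0,\infty)$ lies between $a\ell/2$ and $2a\ell$. For $j\ge1$, $\omega_j$ is unimodal, with maximum and integral at most one. Also $\omega_0(u)\le C/(1+u^2)$. Summing over consecutive intervals proves the upper bound.

For the lower bound, use the interval starting at the mode $(2j)^{1/2}$ of $w_j$, or at 1 if $j=0$. On it $u^{-D}\ge c/(j+1)$. Also $w_j\ge c$, by Stirling's formula and the bound $(\log w_j)''\ge-2$ to the right of the mode when $j\ge1$. The limit for fixed $j$ follows by approximating $\omega_j$ with step functions, the tails being controlled as in the upper bound.

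Next, $\int_t^{t+1}|\phi|^2\le Ct^{-D}$. Since $\phi$ is Lipschitz, this integral is at least $c|\phi(t)|^3$, which gives the pointwise bound. For $D<2$ and $s\le1$, Fourier inversion and the Cauchy–Schwarz inequality give

$$Q(s)\le s\int_0^\infty|\phi(t)|e^{-s^2t^2/2}dt\le Cs\Big(1+\sum_{i\ge1}i^{-D/2}e^{-s^2i^2/2}\Big)\le Cs^{D/2}.$$

For $s>1$ use $Q\le k(0)$. When $D=2$, and in the smooth case, the density is bounded and $Q(s)\le Cs$. ∎

*Lemma 3.* There are events $E_n$ with $P(E_n^c)=O(n^{-M})$ for every $M$, on which $|m-N|\le n^{2/3}$, $|S-\sigma|\le n^{-1/4}$, and

$$|R_j(g)^{1/2}-\{mr_j(g)\}^{1/2}|\le\log n \tag{5}$$

for all $0\le j\le b$ and $e^{-n}\le g\le n$. On $E_n$ we also have

$$R_j(g)=\{1+Nr_j(g)\}\{1+o(1)\} \tag{6}$$

uniformly over these $j$ and $g$, restricted to $g\le2\sigma$ under $W_D$ and to $g\le n^{-1/4}$ in the smooth case.

*Proof.* The statements about $m$ and $S$ follow from moment inequalities. The density $gw_j(gt)$ is $C(j+1)$-Lipschitz in $\log g$ as an element of $L^1(dt)$. Hence $R_j$ and $nr_j$ are $Cn^2$-Lipschitz in $\log g$. A grid of mesh $n^{-5}$ and a union bound reduce the problem to a single pair $(j,g)$. We condition on $m$ and drop these arguments.

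Work in the space of complex functions with real inner product $\langle u,u'\rangle=\operatorname{Re}\int_0^\infty u\overline{u'}\,gw_j(gt)\,dt$ and norm $|\cdot|_w$. Put $e_i(t)=\exp(\mathrm itY_i)$, $\xi_i=e_i-\phi$ and $Z=m^{-1/2}\sum\xi_i$, so that $R=|m^{1/2}\phi+Z|_w^2$. We have $E|Z|_w\le1$, and changing one observation changes $|Z|_w$ by at most $2m^{-1/2}$. The bounded differences inequality (McDiarmid, 1989) gives $P(|Z|_w>1+z)\le e^{-z^2/2}$. This proves (5).

Under $W_D$, if $D=0$ or $g>n^{-1/4}$, Lemma 2 gives $Nr\ge n^{1/2-o(1)}$. Then (5) implies (6).

In the remaining cases $g\le n^{-1/4}$ and $\phi$ decays like a power. Expanding the square gives the martingale representation

$$R-1-(m-1)r=\frac2m\sum_{l=1}^m\langle u_l,\xi_l\rangle,\qquad u_l=(m-1)\phi+\sum_{i<l}\xi_i.$$

Let $v=E\langle e_1,e_2\rangle^2$. This is an average of $|\phi(t\pm t')|^2$, with $t,t'$ independent and having a density bounded by $g$. Splitting at $|t\pm t'|=g^{-1/2}$ shows that $v\le Cg^c$. Bounding the norm of the second moment operator of $e_1$ by its Hilbert–Schmidt norm gives $E\langle u,\xi_1\rangle^2\le v^{1/2}|u|_w^2$ for nonrandom $u$. Also, by the tail bound above, $|u_l|_w$ has $L^p$ norm at most $C_p\{m(1+mr)\}^{1/2}$.

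Rosenthal's inequality for martingale differences $d_l$ (Hall and Heyde, 1980, Theorem 2.12) states that, for $p\ge2$,

$$E\Big|\sum d_l\Big|^p\le C_p\Big[E\Big\{\sum E(d_l^2\mid\text{past})\Big\}^{p/2}+\sum E|d_l|^p\Big].$$

For $p\ge4$, the $L^p$ norm of $R-1-(m-1)r$ is therefore at most $C_p(1+mr)^{1/2}(v^{1/4}+m^{-1/4})$. This is at most $C_pn^{-c}(1+mr)$, with $c$ independent of $p$. Markov's inequality with large $p$ proves (6). ∎

All order terms on $E_n$ below have nonrandom bounds, and $n$ is taken large. The bandwidths lie in the range of Lemma 3. Indeed, $R_j\le m$ gives $g_j\ge\exp(-C\log^2n)$, while Lemma 1 gives $g_j\le n$ and $\hat h\le n^{-1/4}$. Under $W_D$, Equation (6) gives $c_jR_j\ge1$ for $j\ge2$, so by induction $g_j\le2\sigma$ for all $j$.

*Lemma 4.* Assume $W_D$ or the smooth case. There is a process $V(s)$ with

$$|EV(s)|\le Q(s)/n,\qquad E|V(s)|\le C\{n^{-1/2}Q(s)+n^{-1}Q(s)^{1/2}+n^{-3/2}\}, \tag{7}$$

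such that, with the $o(1)$ terms uniform on $E_n$,

$$\Delta_n=E\Big(1_{E_n}\Big[\frac{(1-\alpha)\hat h}n\big[\{\kappa+o(1)\}Nr_0(\hat h)-C_1+o(1)\big]-2\int_0^{\hat h}V(s)\,ds\Big]\Big)+O(n^{-M}). \tag{8}$$

For nonrandom $h$,

$$\Delta_n(h)=(1-\alpha)n^{-1}h\big[\kappa(1-n^{-1})Nr_0(h)-C_1+O\{Q(h)\}\big]. \tag{9}$$

*Proof.* We use Parseval's identity, as Chacón, Monfort and Tenreiro (2014) do for nonrandom bandwidths. It gives

$$\|\hat F(\cdot;h)-F_n\|^2=\kappa hmR_0(h)/n^2. \tag{10}$$

Since $\partial_sK\{(x-y)/s\}=\partial_xk\{(x-y)/s\}$, integration by parts in the cross term yields, for every sample and every $h$,

$$\|\hat F(\cdot;h)-F\|^2-\|F_n-F\|^2=\kappa hmR_0(h)/n^2-2\int_0^hU(s)\,ds. \tag{11}$$

Here $U(s)=n^{-2}\sum_{i,l=1}^n\tau(X_i,X_l)$, with

$$\tau(x,y)=1(y\notin A)\Big[k\{(x-y)/s\}-\int k\{(z-y)/s\}\,dF(z)\Big].$$

Put $V=U-(1-\alpha)k(0)/n$. The diagonal part of $U$ has mean within $Q/n$ of $(1-\alpha)k(0)/n$, and standard deviation $O(n^{-3/2})$. For the off-diagonal part,

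$$E\tau(X_1,y)=0,\qquad |E\tau(x,X_2)|\le Q,\qquad E\tau(X_1,X_2)^2\le Q.$$

The Hoeffding decomposition now gives (7). Equation (9) follows from (11), because $E(R_0\mid m)=1+(m-1)r_0$ and $Q$ is increasing.

On $E_n$, substitute (6) in (11) and use $\kappa-2k(0)=-C_1$. In general $|U|\le k(0)$ and $mR_0\le n^2$, so Lemma 1 bounds (11) at $\hat h$ by $CSb^{1/2}$ in absolute value. The Cauchy–Schwarz inequality shows that $E_n^c$ contributes $O(n^{-M})$. ∎

The function $r_0$ is bounded below on every interval $[\epsilon,\infty)$, so the infimum of (9) may be restricted to $h\to0$. Substituting $r_0(h)\sim a\mu_0h^D$ and $x=Nah^D$ proves (3). In the smooth case $\kappa r_0(h)\sim C_2h^3/4$, which gives the value of $\Delta_n^*$ in Theorem 3.

*Lemma 5.* For $0<D\le2$, Equation (4) defines an increasing homeomorphism $\Lambda$ of $(0,\infty)$.

*Proof.* With $\eta_j=\log x_j$, the recursion is $\eta_{j-1}=\Psi_j(\eta_j)$, where

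$$\Psi_j(\eta)=\eta-\delta_j\log\{c_j(1+\mu_je^\eta)\},\qquad \Psi_j'(\eta)=1-\delta_j+\frac{\delta_j}{1+\mu_je^\eta}.$$

Each $\Psi_j$ is an increasing, 1-Lipschitz bijection of $\mathbb R$, so the sequence is well defined. For $j\ge2$ we have $\eta_j\ge\eta_{j-1}+\delta_j\log c_j$, whence $\eta_j\ge\eta_1+c\log^2j$. Furthermore,

$$\Pi_j\eta_j-\Pi_{j-1}\eta_{j-1}=\Pi_{j-1}\delta_j\log\{c_j(\mu_j+e^{-\eta_j})\}. \tag{12}$$

The logarithm lies between $-C$ and $\log j+\log(1+e^{-\eta_j})$, and $\Pi_{j-1}\delta_j\asymp j^{-1-D/2}$. The series therefore converges locally uniformly in $\eta_0$. Thus $\Lambda$ is continuous and nonnegative, and $\Lambda(x_0)\ge\log x_0-C$. Next,

$$\frac{d(\Pi_j\eta_j)}{d\eta_0}=\prod_{i\le j}\frac{1-\delta_i}{\Psi_i'(\eta_i)}\ge\exp\Big(-3\sum_{i\ge1}\frac{\delta_i}{1+\mu_ie^{\eta_i}}\Big).$$

The growth of $\eta_i$ makes the last sum locally bounded in $\eta_0$, so $\Lambda$ is strictly increasing. Finally, by (12), the sequence with $\eta_J=0$ has $\Lambda(x_0)\le C\Pi_J\log J$, which tends to zero as $J\to\infty$. The range of $\Lambda$ is therefore $(0,\infty)$. ∎

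*Proof of Theorem 1.* Work on $E_n$. We show by downward induction that $g_j\sim\theta_jn^{-\beta_j}$, where $\theta_j>0$, $\beta_{b+1}=0$ and

$$\beta_{j-1}=\beta_j+\frac{1-D\beta_j}{2j+1}.$$

For $j\le b$ these exponents satisfy $\beta_j>0$ and $1-D\beta_j=\Pi_{b+1}/\Pi_j>0$. So $g_j\to0$ and $ng_j^D\to\infty$. Lemma 2 and (6) give $R_j(g_j)\sim Na\mu_jg_j^D$, and (2) completes the induction step. Summing gives $\beta_0=\gamma_b$.

Whenever $\hat h\asymp h_n$ on $E_n$, for nonrandom $h_n$ with $nh_n^D\to\infty$, Equation (7) gives

$$\int_0^{Ch_n}E|V(s)|\,ds\le Ch_n(n^{-1/2}h_n^{D/2}+n^{-1})=o(h_n^{1+D}).$$

Equation (8) then yields

$$\Delta_n\sim(1-\alpha)^2\kappa\mu_0a\,E(1_{E_n}\hat h^{1+D}). \tag{13}$$

This proves the result for fixed $b$. If $D=0$ and $b\to\infty$, Lemma 2 gives $c_jR_j\ge cn$ for every $j$. Since $\sum(2j+1)^{-1}$ diverges, (2) gives $\hat h=O(n^{-M})$ on $E_n$, and (11) gives the last assertion. ∎

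*Proof of Theorem 2.* On $E_n$ put $y_j=\log(Nag_j^D)$. Then $y_{b+1}=\log n+O(1)$ and $y_{j-1}=y_j-\delta_jL_j$, where $L_j=\log\{c_jR_j(g_j)\}$. Lemma 2 and (6) give, for $1\le j\le b+1$,

$$\max(y_j,\log j)-C\le L_j\le y_j^++\log j+C. \tag{14}$$

Multiply the recursion by $\Pi_{j-1}$ and sum, using

$$\sum_{i>j}\Pi_{i-1}\delta_i\le\Pi_j,\qquad \sum_{i>j}\Pi_{i-1}\delta_i\log i\le C\Pi_j\log(j+2).$$

The result is

$$\lambda_n/\Pi_j-C\log(j+2)\le y_j\le\lambda_n/\Pi_j+C. \tag{15}$$

The upper bound always holds. The lower bound uses $y_i^+=y_i$ for $i>j$. By downward induction, it holds at $j$ provided that its left side is nonnegative at every index in $(j,b]$.

(i) If $\lambda_n\to\infty$, this proviso holds for all $j$. Thus $y_0=\lambda_n+O(1)$, and (13) applies with $h_n=(e^{\lambda_n}/n)^{1/D}$.

(ii) Now $b\to\infty$. For each sufficiently large fixed $J$, Equation (15) gives

$$|\Pi_Jy_J-\lambda|\le C\Pi_J\log J+o(1).$$

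Let $\eta_j^\pm$ be the sequences of Lemma 5 starting from $\log x\pm\epsilon$. The limits of $\Pi_j\eta_j^\pm$ lie strictly on either side of $\lambda$. We can therefore fix $J$ so that $\eta_J^-<y_J<\eta_J^+$ for all large $n$.

By (14), $y_0,\dots,y_J$ are bounded, so $g_0,\dots,g_J$ tend to zero. Lemma 2 and (6) give $y_{j-1}=\Psi_j(y_j)+o(1)$ for $j\le J$. The maps are increasing and 1-Lipschitz, so $|y_0-\log x|\le\epsilon+o(1)$. As $\epsilon$ is arbitrary, $\hat h/h_n\to1$ uniformly on $E_n$, where $h_n=\{x/(Na)\}^{1/D}$.

By (7), $E|V(s)|=O(1/n)$ for $s\le2h_n$. Replacing $\hat h$ by $h_n$ in the integral in (8) thus costs $o(h_n/n)$. Also $\int_0^{h_n}EV=o(h_n/n)$. Equation (8) now gives the stated expansion.

(iii) Put $J=\lceil\lambda_n^{-2/D}\rceil$, so that $J\to\infty$ and $J\le b$. Equation (15) gives $y_J\le C$, and then (14) gives

$$y_0\le C-\sum_{j\le J}\delta_j(\log j-C)=-\{D/4+o(1)\}\log^2J.$$

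For the reverse bound put $J'=\min\{\lceil J(\log J)^{4/D}\rceil,\,b+1\}$. The left side of (15) is nonnegative for $j\ge J(\log J)^{4/D}$, so $y_{J'}\ge0$. By (14),

$$\min(y_{j-1},0)\ge\min(y_j,0)-\delta_j(\log j+C).$$

Summing over $j\le J'$, and using $\log J'\sim\log J$, gives the matching bound. Hence $y_0=-\{D^{-1}+o(1)\}\log^2\lambda_n$.

On $E_n$, then, $\hat h$ lies between nonrandom numbers $h_-$ and $h_+$, both of the form

$$n^{-1/D}\exp\big[-\{D^{-2}+o(1)\}\log^2\lambda_n\big].$$

By (1) both are $n^{-1/D-o(1)}$, and (7) gives

$$\int_0^{h_+}E|V(s)|\,ds\le Cn^{-1}h_+(nh_+^D)^{1/4}=o(h_-/n).$$

Since $Nr_0(\hat h)\to0$, Equation (8) gives $\Delta_n\sim-(1-\alpha)C_1n^{-1}E(1_{E_n}\hat h)$, as required. ∎

*Proof of Theorem 3.* For $j\ge2$, the bound $w_j(u)\le u^4$ gives $r_j(g)\le Cg^5$. By (5), $R_j(g)\le C(ng^5+\log^2n)$ on $E_n$. Put $z_j=\log(ng_j^5)$, so that $z_{b+1}\ge0$. Since $5/(2j+1)\le1$, Equation (2) gives

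$$\min(z_{j-1},0)\ge\min(z_j,0)-\frac5{2j+1}\log(Cj\log^2n),\qquad2\le j\le b+1.$$

By (1), the subtracted terms sum to $o(\log n)$. Together with Lemma 1, this shows that $g_1=n^{-1/5+o(1)}$. Moreover

$$k(0)g^{-3}r_1(g)=\pi^{-1}\int_0^\infty t^2e^{-g^2t^2/2}|\phi(t)|^2dt=C_2+O(g^2).$$

Applying (5) again gives $-\tilde\psi_2=C_2+O(n^{-1/5+o(1)})$, and therefore $\hat h/h_0=1+O(n^{-1/5+o(1)})$.

For $s\le2h_0$, Equation (7) gives $E|V(s)|=O(n^{-5/6})$. Replacing $\hat h$ by $h_0$ in the integral in (8) costs $O(h_0n^{-31/30+o(1)})=o(h_0/n)$. Also $\int_0^{h_0}EV=o(h_0/n)$. Finally $\kappa Nr_0(\hat h)\to C_1/4$, and (8) proves the theorem. ∎

*Proof of Corollary 1.* Theorems 1 and 2 apply along subsequences. We may therefore assume that $b$ is constant or diverges, and that $\lambda_n$ converges in $[0,\infty]$. For $D=0$, part (a) follows from $\gamma_5<1<\gamma_6$. For $D>0$ and $b\ge6$,

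$$\Pi_{b+1}^{-1}\ge1+\sum_{j=1}^7\delta_j>1+D.$$

Hence $\lambda_n\le\Pi_7\log n$ with $(1-\Pi_7)(1+1/D)>1$, and each case of Theorem 2 gives $n\Delta_n\to0$. Part (b) follows by comparing Theorem 2 with (3). In part (c), $\lambda_n\to0$ and $\log^2\lambda_n=o(\log n)$, so Theorem 2(iii) applies. ∎

*Proof of Theorem 4.* Both $\hat F_B$ and $F$ vanish on the negative axis. On $[0,\infty)$,

$$(1-q)(\hat F_B-F)=(F_n-F)+\{\hat F(\cdot;\hat h)-F_n\}-q(1-F).$$

Call a term negligible if its mean square is $o\{n^{-1}+E(\hat h^2)\}$. Events of probability $O(n^{-M})$ can be ignored, by Lemma 1, the moment assumption and $q\le1/2$. The term in braces is negligible, since (6) and (10) bound its squared norm by $C(\hat h^3+\hat h/n)$ on $E_n$.

If $G_m$ is the empirical distribution function of $Y_1,\dots,Y_m$, then $q=\int_0^\infty G_m(\hat hu)k(u)\,du$. On $E_n$, replacing $G_m$ by $G$ changes this integral by at most

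$$\sup_{x\le n^{-1/8}}|G_m(x)-G(x)|+K(-n^{1/8}).$$

This has mean square $o(1/n)$, by Doob's inequality for the martingale $(G_m-G)/(1-G)$, conditionally on $m$. Hence $q-k(0)f(0+)\hat h$ is negligible. Hoeffding's inequality for $G_m(n^{-1/8})$ shows that $q=o(1)$ outside an event of probability $O(n^{-M})$. Up to a negligible term, therefore,

$$\hat F_B-F=(F_n-F)-k(0)f(0+)\hat h(1-F)\qquad\text{on }[0,\infty).$$

It remains to show that the expected cross term is $o\{n^{-1}+E(\hat h^2)\}$. Pass to a subsequence on which $\lambda_n$ converges. If the limit is $\infty$ or $0$, the proof of Theorem 2 shows that $nE(\hat h^2)$ has the same limit, and the Cauchy–Schwarz inequality suffices. Otherwise $n^{1/2}\hat h$ converges in mean square to a positive constant, and the claim follows because $F_n$ is unbiased.

This proves the expansion. It also shows that efficiency is equivalent to $\lambda_n\to0$, that is, to $b/\log n\to\infty$. The rate for fixed $b$ follows from $\gamma_b=(b+1)/(2b+3)$. ∎
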